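# The Second Term of the Optimal Regret in Sequential Allocation Is a Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards are drawn one at a time from $m$ populations whose laws are known only to lie in given families, parametric or not. By the bound of Burnetas and Katehakis, an inferior population must be sampled about $t=\log n/K$ times in $n$ periods. We determine the next term. Under two regularity conditions, which hold for every convex family, and when $C_t$ grows like a power $t^\alpha$ with $0<\alpha<1$, the minimax expected number of samples is $(\log n+(1+o(1))C_t)/K$. Here $C_t$ is a Shannon capacity with an input cost, defined by a sample of fixed size. One policy attains this expansion without knowing the horizon. The first-order bound is attainable uniformly if and only if $C_t=o(t)$. The second term has order $(\log n)^{1/3}$ for monotone densities, and every exponent in $(0,1)$ occurs. When two least favourable alternatives tie, it is an explicit multiple of $\sqrt{\log n}$, even at a single parameter point.

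## 1. INTRODUCTION

For $a=1,\dots,m$, let $Y_{a1},Y_{a2},\dots$ be i.i.d. rewards in $[0,1]$ whose density $p_a$ is known only to belong to a family $\mathcal P_a$. In each period one population is sampled, and the aim is to make the expected total reward large. Let $\mu^*$ be the largest mean, $\Delta_a$ the amount by which population $a$ falls short of it, and $T_n(a)$ the number of samples from $a$ in $n$ periods. The regret is $\sum_a\Delta_a\mathbf E T_n(a)$.

Lai and Robbins [13], for one-parameter families, and Burnetas and Katehakis [3], in general, showed that every uniformly fast convergent policy satisfies

$$K_a\,\mathbf E T_n(a)\ge \log n-o(\log n) \tag{1.1}$$

when $\Delta_a>0$. Here $K_a$ is the least Kullback–Leibler divergence from $p_a$ to a member of $\mathcal P_a$ with mean above $\mu^*$. Index policies attaining (1.1) under sufficient conditions are given in [3]. The normal case left open there was treated in [4], and Ramdas [16] has characterized the families for which one policy attains (1.1) at every parameter point.

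These results leave the remainder undetermined. Indeed, Remark 2(b) of [3] points out that the threshold $\log n$ in the index can be changed by $o(\log n)$. Since $\log n$ is never large, the remainder decides whether $K_a$ describes what can actually be achieved. For the family of all laws on $[0,1]$, a remainder of order $-\log\log n$ is attainable [12, 8]. A lower bound of the same order holds for a broad class of families [9].

We show that in general the remainder is a cost of learning. An inferior population must supply $\log n$ units of evidence against its being the best. It supplies them at rate $K_a$ only to someone who knows which statistic to look at, and finding that statistic takes observations too. The paper contains the following results.

(a) We define a capacity $C_t$ and show that no policy with a uniform polylogarithmic guarantee has a worst-case remainder asymptotically smaller than $C_t$ at $t=\log n/K_a$; see Theorem 1(1).

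(b) We construct a policy that attains this bound, including its constant; see Theorem 1(2).

(c) We characterize when (1.1) is attainable uniformly; see Theorem 1(3).

(d) For convex families we verify our conditions and place $C_t$ between two ordinary Shannon capacities.

(e) We evaluate $C_t$ for monotone densities, bounded densities, smooth densities, and finite unions of convex families.

The theorem concerns remainders at least as large as some power of $\log n$. It does not resolve terms of order $\log\log n$, and we make no claim about the cost of computing the policy.

Several ingredients come from other work. The fixed-sample problem (2.3) below is the relative growth criterion of Grünwald, de Heide and Koolen [10], and Lemma 1(b) is a form of their duality. For a single alternative it is the redundancy–capacity theorem of source coding [5, 11]. The divergence to mixtures of product laws governs first-order rates of sequential tests [15, 1]. Second-order terms for particular parametric tests are found in [14, 6]. The division of our policy into a pilot, a test and an exploitation step resembles that of [16]. For finite-time bounds in general interactive problems, see [18]. The main new step here is the passage, in both directions and without loss in the second-order constant, between allocation policies and the fixed-sample problem.

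## 2. THE MODEL AND ITS CAPACITY

### 2.1. Populations and Policies

Let $m\ge2$. Each $\mathcal P_a$ is an arbitrary set of probability densities with respect to a $\sigma$-finite measure $\nu_a$ on $[0,1]$. The populations are independent. A policy $\pi$ is a possibly randomized rule that selects a population from the observed history. It is not told the horizon.

We write $\mu(p)$ for the mean of $p$ and $\mathbf I(p,q)=\int p\log(p/q)$. When $a$ is fixed, $Y_1,Y_2,\dots$ are its observations and $\mathbf E_p$ is expectation when their density is $p$.

### 2.2. Information Quantities

Fix $a$. For a level $z$, let

$$\mathcal Q(z)=\{q\in\mathcal P_a:\mu(q)>z\},\qquad K(p,z)=\inf_{q\in\mathcal Q(z)}\mathbf I(p,q).$$

A *prior* is a finitely supported probability $w$ on densities, and $w^{(t)}=\sum_p w(p)p^{\otimes t}$. For a set $\Lambda\subset\mathcal P_a$ on which $K(\cdot,z)$ is bounded, define the *capacity*

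$$C_t(\Lambda,z)=\sup_{w,v}\Big\{t\sum_p w(p)K(p,z)-\mathbf I\big(w^{(t)},v^{(t)}\big)\Big\}, \tag{2.1}$$

where $w$ ranges over priors on $\Lambda$ and $v$ over priors on $\mathcal Q(z)$.

To explain the name, let $H_t(w)=\sum_p w(p)\mathbf I(p^{\otimes t},w^{(t)})$ be the mutual information between $p$ and the sample. The Shannon capacity of $\Lambda$ is $\operatorname{Cap}_t(\Lambda)=\sup_wH_t(w)$. Since $\sum_p w(p)\mathbf I(p^{\otimes t},v^{(t)})=H_t(w)+\mathbf I(w^{(t)},v^{(t)})$,

$$C_t(\Lambda,z)=\sup_{w,v}\Big\{H_t(w)-\sum_p w(p)\big[\mathbf I(p^{\otimes t},v^{(t)})-tK(p,z)\big]\Big\}. \tag{2.2}$$

An *evidence function* of length $t$ at level $z$ is an extended-real statistic $f(Y_1,\dots,Y_t)$ with $\mathbf E_qe^f\le1$ for all $q\in\mathcal Q(z)$. By Jensen's inequality, $\mathbf E_pf\le tK(p,z)$. The least worst-case shortfall is

$$D_t(\Lambda,z)=\inf_f\sup_{p\in\Lambda}\{tK(p,z)-\mathbf E_pf\}. \tag{2.3}$$

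We allow $f$ to use independent randomization. This does not change $D_t$, because averaging $e^f$ over the randomization does not decrease $\mathbf E_pf$.

### 2.3. Optimality Criteria

Uniformly fast convergence leaves a slack of $o(\log n)$ in (1.1), which is the very quantity under study. As in [9], we therefore ask for a crude but uniform guarantee. A policy is *uniformly polylogarithmic*, written $\pi\in C_{\rm UP}$, if for some $A>0$

$$\mathbf E^\pi T_n(b)\le(\log n/\Delta_b)^A$$

for all laws in the model, all $b$ with $\Delta_b>0$, and all $n\ge3$. An example is the policy UCB1 of [2], for which

$$\mathbf E T_n(b)\le 8\Delta_b^{-2}\log n+5. \tag{2.4}$$

A *gauge* is a concave function $g$ on $[0,\infty)$, positive except that $g(0)=0$, such that $g(t)=o(t)$ and $g(t)/t^\gamma$ is nondecreasing for some $\gamma>0$. Thus $g(\delta t)\le\delta^\gamma g(t)$ for $\delta\le1$. The basic examples are $t^\alpha$ with $0<\alpha<1$.

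Fix $a$ and the laws of the other populations, and let $z$ be their largest mean. Fix a nonempty $\Lambda\subset\mathcal P_a$ with $\sup_\Lambda\mu<z$. We abbreviate $K=K(p,z)$, $C_t=C_t(\Lambda,z)$ and $D_t=D_t(\Lambda,z)$. By Pinsker's inequality, $\kappa:=\inf_\Lambda K>0$. Define

$$\rho(\pi)=\varlimsup_{n\to\infty}\sup_{p\in\Lambda}\frac{K\,\mathbf E^\pi_pT_n(a)}{\log n},\qquad 
r_g(\pi)=\varlimsup_{n\to\infty}\sup_{p\in\Lambda}\frac{K\,\mathbf E^\pi_pT_n(a)-\log n}{g(\log n/K)}.$$

These measure the first and second terms of the sampling effort. The set $\Lambda$ may be a single point.

## 3. THE MAIN THEOREM

We first describe the indices and the policy. For each population, let a countable list $\Lambda_1,\Lambda_2,\dots$ of subsets of its family be given.

For each length $s\ge1$ and rational level $x$, choose a nonrandomized evidence function $f^i_{s,x}$ that attains $D_s(\Lambda_i,x)$ to within $1$. Take $f^i_{s,x}=0$ if $K(\cdot,x)$ is unbounded on $\Lambda_i$. Put

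$$h_{s,x}=\log\Big(\tfrac12+\sum_{i\ge1}2^{-i-1}e^{f^i_{s,x}}\Big)-\log\big(2s(s+1)\big).$$

Starting from $S_0(x)=0$, define

$$S_t(x)=\max_{1\le s\le t}\big\{S_{t-s}(x)+h_{s,x}(Y_{t-s+1},\dots,Y_t)\big\}. \tag{3.1}$$

Thus $S_t(x)$ is the total evidence under the best division of the sample into consecutive blocks. The index is

$$U(t,u)=\inf\big\{i/j:\ 0\le i<j,\ \ S_s(i/j)\ge u+\log(2j^3)\text{ for some }1\le s\le t\big\}, \tag{3.2}$$

with $\inf\varnothing=\infty$.

*Remark 1.* The index is an upper confidence bound. If $q\in\mathcal Q(x)$, then $\sum_s\mathbf E_qe^{h_{s,x}}\le1/2$. Summing over all finite sequences of block lengths gives $\sum_{t\ge1}\mathbf E_qe^{S_t(x)}\le1$. Since $\sum_jj/(2j^3)<1$, Markov's inequality yields, for every $q$ in the family,

$$\mathbf P_q\big(U(t,u)<\mu(q)\text{ for some }t\big)\le e^{-u}. \tag{3.3}$$

The policy $\pi^0$ runs in stages $k=1,2,\dots$. Put $\varepsilon_k=\exp(-\log^2k)$ and $u_k=k+2\log k$. Stage $k$ has three steps, which use separate observations.

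1. *Pilot.* Continue a single run of UCB1 until it has lasted $N_k=\lceil\varepsilon_k^{-5}\rceil$ periods in all. Let $z_k$ be its average reward minus $\varepsilon_k$.
2. *Screening.* Each population has a screening sample, kept from stage to stage. Extend it, if necessary, until its size $t$ satisfies $U(t,u_k)\le z_k$ or $t\ge k^4$. If $U(t,u_k)\le z_k$, discard the population for this stage.
3. *Exploitation.* Run UCB1 afresh for $\lceil e^k\rceil$ periods on the populations not discarded, or on all of them if none remains.

The theorem requires the following two conditions, for some constants $B\ge1$ and $\varepsilon_0>0$.

**Condition B1.** For every $p\in\Lambda$ and $\eta>0$ there is $q\in\mathcal Q(z)$ with $\mathbf I(p,q)\le K(p,z)+\eta$ and $\mathbf E_p\log^2(p/q)\le B^2$.

**Condition B2.** For $0<\varepsilon\le\varepsilon_0$ and every $q\in\mathcal Q(z-\varepsilon)$ there is $q'\in\mathcal Q(z+\varepsilon)$ with $q\le e^{B\varepsilon}q'$.

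*Remark 2.* Condition B1 is the second-moment condition usual in renewal theory, and it implies $K\le B$. Condition B2 says that a small increase in the mean costs little likelihood. Both hold whenever $\mathcal P_a$ is convex and $\mathcal Q(z)\ne\varnothing$; see Proposition 3.

**THEOREM 1.** *Assume* B1 *and* B2. *For a gauge $g$, let $c_g=\varlimsup_{t\to\infty}C_t/g(t)$.*

(1) *Every $\pi\in C_{\rm UP}$ satisfies $r_g(\pi)\ge c_g$.*

(2) *The policy $\pi^0$ belongs to $C_{\rm UP}$. If $\Lambda$ is on the list for population $a$, then $r_g(\pi^0)=c_g$. Hence*

$$\min_{\pi\in C_{\rm UP}}\ \varlimsup_{n\to\infty}\ \sup_{p\in\Lambda}\frac{K\,\mathbf E^\pi_pT_n(a)-\log n}{g(\log n/K)}=\varlimsup_{t\to\infty}\frac{C_t}{g(t)}. \tag{3.4}$$

(3) *Some $\pi\in C_{\rm UP}$ has $\rho(\pi)=1$ if and only if $C_t=o(t)$. In general, $\rho(\pi)\ge1+B^{-1}\varlimsup C_t/t$ for all $\pi\in C_{\rm UP}$.*

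*Proof.* Part (1) and the inequality in (3) are Proposition 1. Part (2) follows from (1) and Proposition 2.

It remains to treat the case $C_t=o(t)$ in (3). Choose $t_j\uparrow\infty$ with $C_t\le2^{-j-1}t$ for $t\ge t_j$. Then $g(t)=\sum_{j\ge1}2^{-j}\min(t,\sqrt{t\,t_j})$ is a gauge with $\gamma=1/2$, and $C_t\le g(t)$ for $t\ge t_1$. Part (2) gives $r_g(\pi^0)\le1$, so $\rho(\pi^0)=1$. ∎

*Remark 3.* The policy $\pi^0$ does not depend on $a$, $z$, $g$ or $B$. Suppose that each inferior population has its law in a listed set satisfying B1 and B2 at $z=\mu^*$, with capacity $C_t\sim g_a(t)$ for a gauge $g_a$. Then the regret of $\pi^0$ is at most

$$\sum_{a:\Delta_a>0}\frac{\Delta_a}{K_a}\Big[\log n+(1+o(1))\,g_a\Big(\frac{\log n}{K_a}\Big)\Big].$$

By (3.4), no summand can be improved uniformly over its set.

The proofs rest on the following lemma. Throughout, $O(\cdot)$ and $o(\cdot)$ are uniform in $p\in\Lambda$. We often use the inequality $(x-u)^+\le x^2/(4u)$ for $u>0$.

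**LEMMA 1.** *Assume* B1 *and* B2.

(a) *If $f$ is an evidence function of length $s$ at level $z$, then for $p\in\Lambda$ and $u>0$,*

$$\mathbf E_p(f-sK-u)^+\le1+sB^2/(4u).$$

(b) *We have $0\le C_t\le D_t\le Bt$. There is a bounded evidence function $f_t$ of length $t$ at level $z$ with*

$$\mathbf E_pf_t\ge tK-C_t-2-B/4\quad\text{for all }p\in\Lambda.$$

(c) *For $0<\varepsilon\le\varepsilon_0$, we have $K(p,z-\varepsilon)\ge K-B\varepsilon$ and $D_t(\Lambda,z-\varepsilon)\le D_t+Bt\varepsilon$.*

*Proof.* (a) Take $q$ from B1 and let $Z=\sum_{i\le s}\log(p/q)(Y_i)$. Then $\mathbf E_pe^{f-Z}\le\mathbf E_qe^f\le1$, so $\mathbf E_p(f-Z)^+\le1$. Also $\mathbf E_p(Z-s\mathbf I(p,q)-u)^+\le sB^2/(4u)$. Add these bounds and let $\eta\to0$.

(b) Point masses in (2.1) give $C_t\ge0$, and $f=0$ gives $D_t\le Bt$. Any evidence function satisfies $\int f\,w^{(t)}\le\mathbf I(w^{(t)},v^{(t)})$ by Jensen's inequality. Hence $C_t\le D_t$.

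Let $M=2Bt+\log2$ and $\mathcal F=\{f\in L^\infty(\nu_a^{\otimes t}):0\le f\le M\}$. Put

$$\Psi(f;w,v)=t\sum_pw(p)K(p,z)-\int f\,w^{(t)}+\int e^fv^{(t)}-1.$$

The set $\mathcal F$ is convex and weak\* compact. The function $\Psi$ is affine in $(w,v)$. It is convex and weak\* lower semicontinuous in $f$, being the supremum of its tangents. By the minimax theorem [7], $\min_f\sup_{w,v}\Psi=\sup_{w,v}\min_f\Psi$.

Given $(w,v)$, take $q_p$ from B1 for each $p$ in the support of $w$. Set

$$\tilde q=\sum_pw(p)q_p^{\otimes t},\qquad \bar q=(v^{(t)}+\tilde q)/2.$$

Let $f$ be $\log(w^{(t)}/\bar q)$ clipped to $[0,M]$. Then $\int e^fv^{(t)}\le3$. The function $x(\log(x/y)-2Bt)^+$ is jointly convex in $(x,y)$, so

$$\int w^{(t)}\Big(\log\frac{w^{(t)}}{\bar q}-M\Big)^+\le\sum_pw(p)\,\mathbf E_p\Big(\log\frac{p^{\otimes t}}{q_p^{\otimes t}}-2Bt\Big)^+\le\frac B4.$$

Thus $\int f\,w^{(t)}\ge\mathbf I(w^{(t)},\bar q)-B/4$. Since $\bar q$ comes from a prior on $\mathcal Q(z)$, we get $\Psi(f;w,v)\le C_t+2+B/4$.

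Consequently a single $f\in\mathcal F$ satisfies this bound for all $(w,v)$. Put $\lambda=\sup_{q\in\mathcal Q(z)}\mathbf E_qe^f$ and $f_t=f-\log\lambda$. Taking point masses for $w$ and $v$ and using $\log\lambda\le\lambda-1$ proves the claim.

(c) Given $q\in\mathcal Q(z-\varepsilon)$, take $q'$ from B2. Then $\mathbf I(p,q')\le\mathbf I(p,q)+B\varepsilon$, which gives the first inequality. Also $q^{\otimes t}\le e^{Bt\varepsilon}q'^{\otimes t}$. Hence subtracting $Bt\varepsilon$ turns an evidence function at level $z$ into one at level $z-\varepsilon$. The second inequality follows because $K(p,z-\varepsilon)\le K$. ∎

**PROPOSITION 1.** *Assume* B1 *and* B2, *and let $\pi\in C_{\rm UP}$. Then*

(a) $\rho(\pi)\ge1+B^{-1}\varlimsup C_t/t$;

(b) $r_g(\pi)\ge c_g$ *for every gauge $g$.*

*Proof.* We first turn the policy into a test. For a large integer $L$, let $n=\lceil e^L\rceil$. Run $\pi$ for $n$ periods, simulating the other populations from their fixed laws, and put $\tau_L=T_n(a)$. This is a bounded randomized stopping time for $Y_1,Y_2,\dots$.

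Let $q\in\mathcal Q(z)$ and take $q'$ from B2 with $\varepsilon=L^{-2}$. Under $q'$, every other population has a gap exceeding $L^{-2}$. The event $\{\tau_L\le L^2\}$ depends on only $L^2$ observations of $a$. On that event the other populations are sampled at least $n/2$ times. Therefore

$$\mathbf P_q(\tau_L\le L^2)\le e^B\,\mathbf P_{q'}(\tau_L\le L^2)\le2me^B\big(L^2(L+1)\big)^Ae^{-L}=:e^{-L'}. \tag{3.5}$$

Here $L-O(\log L)\le L'\le L$.

(a) We may assume $\rho=\rho(\pi)<\infty$, so that $\mathbf E_p\tau_L=O(L)$. Let

$$X=\log\frac{1+e^{L'}\mathbf 1\{\tau_L\le L^2\}}2.$$

Then $-\log2\le X\le L$, and $\mathbf E_qe^X\le1$ for $q\in\mathcal Q(z)$. Markov's inequality gives $\mathbf E_pX\ge L-O(\log L)$.

Repeat the test independently along the sequence of observations, skipping one observation after each repetition. The cycles are i.i.d., with lengths distributed as $\tau_L+1$ and outcomes $X_1,X_2,\dots$. Let $N$ be the number of cycles completed within $t$ observations. Then $N+1$ is a bounded stopping time for the cycles, and

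$$f:=\sum_{i\le N}X_i-\log2\le\sum_{i\le N+1}X_i.$$

By optional stopping, $f$ is an evidence function of length $t$ at level $z$. Wald's identity, applied to the lengths and to the outcomes, gives

$$tK\ge\mathbf E_pf\ge\frac{t\,\mathbf E_pX}{\mathbf E_p\tau_L+1}-L-\log2.$$

Letting $t\to\infty$, we obtain

$$K\,\mathbf E_p\tau_L\ge L-O(\log L) \tag{3.6}$$

and

$$\varlimsup_{t\to\infty}\frac{D_t}t\le B\sup_{p\in\Lambda}\Big(1-\frac{\mathbf E_pX}{K(\mathbf E_p\tau_L+1)}\Big).$$

Now let $L\to\infty$. We get $\rho\ge1$ and $\varlimsup C_t/t\le B(1-1/\rho)\le B(\rho-1)$.

(b) We may assume $r_g(\pi)<\infty$. Then $\rho(\pi)\le1$, so (a) gives $C_t=o(t)$ and (3.6) gives $r_g(\pi)\ge0$. Fix $r>r_g(\pi)$ and $0<\delta<1/4$. Constants below may depend on $\delta$. Let $f_s$ be as in Lemma 1(b), with $f_0=0$.

We need a reserve statistic for the case that the test stops late. Choose $s_0$ with $C_{s_0}+2+B/4\le\delta\kappa s_0/2$. Let $F$ be the sum of $f_{s_0}$ over the first $\lfloor t/s_0\rfloor$ disjoint blocks. It is an evidence function at level $z$. Its mean is at least $t(K-\delta\kappa/2)-Bs_0$, and its variance is $O(t)$. Hence

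$$\mathbf E_p\big(t(K-\delta\kappa)-F\big)^+=O(1). \tag{3.7}$$

For large $t$, define $f$ by

$$e^f=\frac1{Bt+1}\Big[e^F+\sum_{\sqrt t\le L\le Bt}\mathbf 1\{\tau_L\le t\}\exp\big(L'+f_{t-\tau_L}(Y_{\tau_L+1},\dots,Y_t)\big)\Big].$$

Observations after $\tau_L$ are independent of the past, and $t\le L^2$ in every term. By (3.5), $f$ is an evidence function at level $z$.

Given $p\in\Lambda$, take $L=\lfloor(1-\delta)tK\rfloor$ and $\tau=\tau_L$. In the bracket, keep only the term $L$ when $\tau\le t$, and only $e^F$ when $\tau>t$. Lemma 1(b) and (3.7) give

$$tK-\mathbf E_pf\le\mathbf E_p\big[(K\tau-L'+C_{t-\tau})\mathbf 1\{\tau\le t\}\big]+\delta\kappa t\,\mathbf P_p(\tau>t)+O(\log t).$$

On $\{\tau>t\}$ we have $K\tau-L'\ge\delta\kappa t$. Therefore

$$tK-\mathbf E_pf\le K\,\mathbf E_p\tau-L'+\mathbf E_p\big[C_{t-\tau}\mathbf 1\{\tau\le t\}\big]+O(\log t). \tag{3.8}$$

Since $\log n\le L+1\le tK$, the definition of $r_g(\pi)$ gives $K\,\mathbf E_p\tau-L'\le r\,g(t)+O(\log t)$.

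Next let $s=\lfloor(1-2\delta)t\rfloor$. The statistic equal to $L'$ on $\{\tau\le s\}$ and to $-\infty$ elsewhere is an evidence function of length $s$. Lemma 1(a), with $u=\delta tK/2$, gives

$$\big(\delta tK/2-O(\log t)\big)\mathbf P_p(\tau\le s)=O(1).$$

Thus $\mathbf P_p(\tau\le s)=O(1/t)$. Because $C_{t-\tau}\le Bt$, this event contributes $O(1)$ to the last expectation in (3.8). Off this event, $t-\tau\le2\delta t$. Taking the supremum over $p$, we conclude that

$$C_t\le D_t\le r\,g(t)+\max_{j\le2\delta t}C_j+O(\log t).$$

Fix $r'>r$. For $t$ beyond some $t_0$, the last term is at most $(r'-r)g(t)$. Induction on $t$ now gives

$$C_t\le\frac{r'}{1-(2\delta)^\gamma}\,g(t)+Bt_0.$$

Hence $c_g\le r'/(1-(2\delta)^\gamma)$. Let $\delta\downarrow0$, and then let $r$ and $r'$ decrease to $r_g(\pi)$. ∎

**PROPOSITION 2.** (a) *The policy $\pi^0$ belongs to $C_{\rm UP}$.*

(b) *If* B1 *and* B2 *hold and $\Lambda$ is on the list, then $r_g(\pi^0)\le c_g$.*

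*Proof.* Put $L=\lceil\log n\rceil$. The first $n$ periods lie within the first $L$ stages, so it suffices to count samples in these stages.

(a) The pilot's total reward equals $N_k\mu^*$, minus the sum of the gaps of its choices, plus a martingale. The Azuma–Hoeffding inequality gives

$$\mathbf P(z_k\ge\mu^*)\le\exp(-2N_k\varepsilon_k^2)\le e^{-2k}.$$

By (2.4), the expected sum of the gaps is at most $m(\sqrt{8N_k\log N_k}+5)$. The martingale has variance at most $N_k$. So the pilot average differs from $\mu^*$ by $O(\varepsilon_k^2)$ in mean absolute value, and

$$\mathbf P(z_k<\mu^*-2\varepsilon_k)=O(\varepsilon_k). \tag{3.9}$$

Fix an optimal population. By (3.3), it is discarded in stage $k$ with probability at most $e^{-2k}+k^{-2}e^{-k}$. The stages in which this happens therefore contain $O(1)$ exploitation periods in expectation. In all other stages, (2.4) applies to the exploitation step with the true gaps.

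An inferior population $b$ thus receives, in expectation, $O(\Delta_b^{-2}\log^2L)$ pilot samples and $O(\Delta_b^{-2}L^2)$ exploitation samples. It receives at most $L^4$ screening samples. The constants depend only on $m$, which proves (a).

(b) Now $\mu^*=z$. Assume $c_g<\infty$ and fix $c_g<c_1<c_2$. For large $L$, let

$$x=(\lfloor Lz\rfloor-1)/L,\qquad \ell_L=u_L+\log(2L^3),\qquad \sigma_L=\min\{t:S_t(x)\ge\ell_L\}.$$

Then $z-2/L<x\le z-1/L$. We first show that

$$K\,\mathbf E_p\sigma_L\le\ell_L+c_2\,g(\ell_L/K)+O(1). \tag{3.10}$$

Write $h_s=h_{s,x}$ and $K'=K-4B/L$. Each $h_s$ is also an evidence function at level $z$. By Lemma 1(b),(c), $\mathbf E_ph_s\ge sK'-C_s-O(\log(s+1))$. Hence there is $s_1$, independent of $L$ and $p$, such that

$$\mathbf E_ph_s\ge sK'-c_1g(s)\qquad(s\ge s_1). \tag{3.11}$$

Because (3.1) maximizes over all divisions into blocks, we may bound $\sigma_L$ using block lengths that depend on $p$ and on earlier observations. Choose $\delta\in(0,1/3)$ with $c_2(1-(3\delta)^\gamma)>c_1$, and let $\ell_0$ be a large constant.

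Suppose that an amount $\ell>\ell_0$ of evidence is still missing. Use a block of length $s=\lfloor(1-\delta)\ell/K\rfloor$, after which $\ell'=(\ell-h_s)^+$ is missing. Lemma 1(a) gives

$$\mathbf E_p(h_s-\ell)^+\le1+B^2/(4\delta\kappa)=:b_\delta.$$

Together with (3.11), this yields

$$\mathbf E_p\ell'\le\ell-sK'+c_1g(\ell/K)+b_\delta.$$

For $L$ and $\ell_0$ large, the right side is at most $3\delta\ell$. By concavity, $\mathbf E_pg(\ell'/K)\le(3\delta)^\gamma g(\ell/K)$. Put $\Phi(\ell)=\ell+c_2g(\ell/K)$. For $\ell_0$ large,

$$sK'+\mathbf E_p\Phi(\ell')\le\ell+\big(c_1+c_2(3\delta)^\gamma\big)g(\ell/K)+b_\delta\le\Phi(\ell).$$

Sum this inequality over successive blocks. Since $\Phi\ge0$, the missing amount falls from $\ell_L$ to at most $\ell_0$ within $\Phi(\ell_L)/K'$ observations in expectation.

From then on, use blocks of a fixed length $s_2$. By (3.11) and Lemma 1(a), $\min(h_{s_2},2Bs_2)$ has mean at least $1$ if $s_2$ is large. By Wald's identity, at most $\ell_0+2Bs_2$ further blocks are needed in expectation. Thus $K'\mathbf E_p\sigma_L\le\Phi(\ell_L)+O(1)$. In particular $\mathbf E_p\sigma_L=O(L)$, so replacing $K'$ by $K$ costs $O(1)$. This proves (3.10).

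We now count the samples of $a$. The pilot takes $O(\log^2L)$ in expectation.

For screening, let $k_0=\lceil\exp\sqrt{\log(2L)}\rceil$, so that $2\varepsilon_k\le1/L$ for $k\ge k_0$. If $k_0\le k\le L$ and $z_k\ge z-2\varepsilon_k$, then $U(\sigma_L,u_k)\le x\le z_k$. Stage $k$ then does not extend the sample beyond $\sigma_L$. So the screening sample has size at most

$$\sigma_L+k_0^4+\sum_kk^4\,\mathbf 1\{z_k<z-2\varepsilon_k\}.$$

By (3.9), its expected size is at most $\mathbf E_p\sigma_L+L^{o(1)}$.

For exploitation, the same argument with $L=k$ shows that, for large $k$, population $a$ escapes being discarded in stage $k$ with probability at most

$$\mathbf P_p(\sigma_k>k^4)+O(\varepsilon_k)=O(k^{-3}).$$

If it does, and the fixed optimal population is also retained, then $a$ receives $O(k)$ exploitation samples in expectation. Together with the estimate in (a), the total over all stages is $O(1)$.

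Finally, $\ell_L=\log n+O(\log L)$, and $g(\ell_L/K)\le(\ell_L/\log n)\,g(\log n/K)$ by concavity. Therefore

$$K\,\mathbf E_p^{\pi^0}T_n(a)\le\log n+(c_2+o(1))\,g(\log n/K)+L^{o(1)}.$$

The last term is negligible, since $g(t)\ge g(1)t^\gamma$ for $t\ge1$. Let $c_2\downarrow c_g$. ∎

## 4. APPLICATIONS OF THEOREM 1

### 4.1. Convex Families and Least Favourable Laws

Call $q\in\mathcal P_a$ *least favourable* for $p$ if $\mu(q)\ge z$, $\mathbf I(p,q)<\infty$, and

$$\mathbf E_p(q'/q)\le1\quad\text{for all }q'\in\mathcal Q(z). \tag{4.1}$$

Jensen's inequality then gives $K(p,z)\ge\mathbf I(p,q)$. Under B2, equality holds.

**PROPOSITION 3.** (a) *If $\mathcal P_a$ is convex and $\mathcal Q(z)\neq\varnothing$, then* B1 *and* B2 *hold, and $C_t\le\operatorname{Cap}_t(\Lambda)$.*

(b) *Under* B1 *and* B2, *if one law $q$ is least favourable for every member of $\Lambda_0\subset\Lambda$, then $C_t\ge\operatorname{Cap}_t(\Lambda_0)$.*

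*Proof.* (a) Take $q_0\in\mathcal P_a$ with $d:=\mu(q_0)-z>0$. For $\varepsilon\le d/4$, the choice $q'=(1-2\varepsilon/d)q+(2\varepsilon/d)q_0$ verifies B2 for any $B\ge4/d$.

For B1, let $q_1=(1-d/2)q_0+(d/2)p$. It belongs to $\mathcal Q(z)$, and $\mathbf I(p,q_1)\le\log(2/d)$. Given $0<\eta<1$, take $q\in\mathcal Q(z)$ with $\mathbf I(p,q)\le K+\eta$. Put $\bar q_\lambda=(1-\lambda)q+\lambda q_1$ and $\phi(\lambda)=\mathbf I(p,\bar q_\lambda)$. The function $\phi$ is convex and at least $K$. Hence $\phi(\eta)\le K+\eta+\eta\log(2/d)$, and

$$\frac{1-\mathbf E_p(q_1/\bar q_\eta)}{1-\eta}=\phi'(\eta)\ge\frac{\phi(\eta)-\phi(0)}\eta\ge-1.$$

It follows that $\mathbf E_p(p/\bar q_\eta)\le4/d$. Since $\mathbf E_p(\bar q_\eta/p)\le1$ and $x^2\le e^x+e^{-x}$, we get $\mathbf E_p\log^2(p/\bar q_\eta)\le1+4/d$. This proves B1.

Under $v^{(t)}$, the conditional density of each observation given the earlier ones is a mixture of members of $\mathcal Q(z)$. By convexity it belongs to $\mathcal Q(z)$. The chain rule gives $\mathbf I(p^{\otimes t},v^{(t)})\ge tK$, so (2.2) yields $C_t\le\operatorname{Cap}_t(\Lambda)$.

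(b) In (2.2), take $w$ on $\Lambda_0$, and let $v$ be the point mass at the law $q'$ that B2 associates with $q$. Each bracket is at most $Bt\varepsilon$. Let $\varepsilon\to0$. ∎

Thus the policy must pay to distinguish laws that share a least favourable alternative, although all of them are inferior. For the finite-support model of [3, Section 4.1] with $d$ support points, the counts are sufficient, so $C_t\le d\log(t+1)$. No positive power of $\log n$ appears there, in agreement with [12, 9].

To evaluate Shannon capacities we use two standard estimates; compare [19].

**LEMMA 2.** (a) *If there are densities $p_1,\dots,p_N$ with $\min_i\mathbf I(p,p_i)\le\eta$ for every $p\in\Lambda$, then $\operatorname{Cap}_t(\Lambda)\le\log N+t\eta$.*

(b) *Suppose $\Lambda$ contains the densities $p_0+\sum_{j=1}^d\omega_j\psi_j$, $\omega\in\{-1,1\}^d$, all bounded by $M$. If the $\psi_j$ have disjoint supports and $t\|\psi_j\|_2^2\ge4M$, then $\operatorname{Cap}_t(\Lambda)\ge d/8$.*

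*Proof.* (a) We have $H_t(w)\le\sum_pw(p)\mathbf I\big(p^{\otimes t},N^{-1}\sum_ip_i^{\otimes t}\big)\le\log N+t\eta$.

(b) Take $\omega$ uniform. The sample average of $\psi_j$ has mean $\int p_0\psi_j+\omega_j\|\psi_j\|_2^2$ and variance at most $M\|\psi_j\|_2^2/t$. By Chebyshev's inequality it identifies $\omega_j$ with error probability at most $1/4$. By Fano's inequality, the sample carries information at least $\log2+\frac14\log\frac14+\frac34\log\frac34>1/8$ about $\omega_j$. The signs are independent, so the information about $\omega$ is at least the sum of these amounts. ∎

### 4.2. Monotone Densities

Let $\mathcal P_a$ consist of all nonincreasing densities on $[0,1]$, and let $0<z<1/2$. Take

$$\Lambda=\{p\in\mathcal P_a:\ p\le M,\ \mu(p)\le z-\Delta\},$$

where $M\ge1/z$ and $0<\Delta\le z^2/3$.

**PROPOSITION 4.** *The capacity $C_t$ is of exact order $t^{1/3}$. Hence the optimal second term, in the sense of* (3.4), *is positive and of order $(\log n)^{1/3}$.*

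*Proof.* The family is convex and contains the uniform density, so Proposition 3 applies.

For the upper bound, monotone functions with values in $[0,\sqrt M]$ can be covered by $\exp O(1/\varepsilon)$ brackets of $L^2$ width $\varepsilon\le1$ [17, Theorem 2.7.5]. Let $u$ be the upper end of a bracket containing $\sqrt p$, and let $p'=u^2/\|u\|_2^2$. Then $\sqrt p\le2\sqrt{p'}$ and $\|\sqrt p-\sqrt{p'}\|_2\le2\varepsilon$. Therefore

$$\mathbf I(p,p')\le\int(p-p')^2/p'\le36\varepsilon^2.$$

Apply Lemma 2(a) with $\varepsilon=t^{-1/3}$.

For the lower bound, let $q$ be uniform on $[0,2z]$. Let $\Lambda_0$ consist of the densities $p=\xi q$, where $\xi$ is Lipschitz on $[0,2z]$ with slopes in $[-2,-1]$. Extend $\xi$ by zero. On $[0,2z]$ we have $1-2z\le\xi\le1+2z$. Also $\mu(p)=z+\operatorname{Cov}_q(Y,\xi(Y))\le z-z^2/3$. Hence $\Lambda_0\subset\Lambda$.

We claim that

$$\frac1s\int_0^s\xi\le1+2z-s\qquad(0<s\le1). \tag{4.2}$$

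For $s\le2z$, this holds because $\xi(y)-(1+2z-2y)$ is nondecreasing and has integral zero on $[0,2z]$. For $s>2z$, it is equivalent to $(s-1)(s-2z)\le0$.

Every nonincreasing density $q'$ is a mixture of uniform laws on intervals $[0,s]$. So (4.2) gives $\int\xi q'\le1+2z-2\mu(q')$. By (4.1), $q$ is least favourable for all of $\Lambda_0$.

Start from the member of $\Lambda_0$ for which $\xi$ has slope $-3/2$. Divide $[0,2z]$ into $d$ equal intervals. On each, add to $\xi$ or subtract from it a zigzag with slopes $\pm1/2$, one positive and one negative peak, zero integral, and zero end values. This gives a family in $\Lambda_0$ as in Lemma 2(b), with $\|\psi_j\|_2^2$ a constant multiple of $d^{-3}$. We can therefore take $d$ of order $t^{1/3}$. ∎

*Remark 4.* The exponent $1/3$ is not caused by letting the worst law vary with $n$. Fix $\pi\in C_{\rm UP}$ and $0<\alpha<1/3$. The set $\Lambda_0$ is convex and compact in the supremum norm, and $K\,\mathbf E_pT_n(a)$ is continuous on it. So the sets

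$$\{p\in\Lambda_0:\ K\,\mathbf E_pT_n(a)\le\log n+j(\log n)^\alpha\text{ for all }n\ge3\},\qquad j\ge1,$$

are closed. None has an interior point. Otherwise it would contain a set $(1-\eta)p+\eta\Lambda_0$, whose capacity is still of order $t^{1/3}$, contradicting Theorem 1(1). By Baire's theorem, for a residual set of fixed laws $p\in\Lambda_0$, the remainder has no upper bound of order $(\log n)^\alpha$ for any $\alpha<1/3$.

### 4.3. Bounded Densities

Let $\mathcal P_a$ consist of all densities on $[0,1]$ bounded by $2$, and let $2/3\le z<3/4$. This family is convex and contains a law with mean $3/4$.

For $1/2<y_0\le1$, put $\varphi(y)=\frac12+\lambda(y_0-y)$. Let $q=1/\varphi$ on $[0,y_0]$ and $q=2$ on $[y_0,1]$. Exactly one $\lambda>0$ makes $q$ a density. The mean of $q$ is continuous in $y_0$ and tends to $3/4$ as $y_0\downarrow1/2$. At $y_0=1$ we have $\lambda=\log(1+2\lambda)$, so $\lambda<3/2$ and the mean is $1-1/(2\lambda)<2/3$. We can therefore choose $y_0<1$ with $\mu(q)=z$.

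Let $\Lambda_0$ consist of the densities $p=1+\psi$, where $\psi$ is supported on $[(1+y_0)/2,1]$ and $|\psi|\le\min\{1/2,\lambda(1-y_0)\}$. Their means are below $0.6$. For such $p$, we have $p/q=\varphi$ on $[0,y_0]$ and $p/q\ge\varphi$ on $[y_0,1]$. On the latter interval every $q'\in\mathcal Q(z)$ satisfies $q'\le q$. Hence

$$\int\frac pq(q'-q)\le\int\varphi\,(q'-q)=-\lambda(\mu(q')-z)\le0.$$

Thus $q$ is least favourable for all of $\Lambda_0$. Proposition 3 and Theorem 1 have three consequences.

(1) *The second term can be exactly a Shannon capacity.* For every nonempty $\Lambda\subset\Lambda_0$, we have $C_t=\operatorname{Cap}_t(\Lambda)$.

(2) *The first-order bound can fail to be uniformly attainable.* Let $\Lambda=\{p\in\mathcal P_a:\mu(p)\le0.6\}$. Take $d$ disjoint square-wave perturbations of fixed height in $\Lambda_0$, so that $\|\psi_j\|_2^2$ is of order $1/d$. Lemma 2(b) gives $C_t\ge ct$ for some $c>0$ and all large $t$. Every $\pi\in C_{\rm UP}$ therefore has $\rho(\pi)\ge1+c/B$, although the gap is at least $1/15$.

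(3) *Every exponent occurs.* Fix $\beta,R>0$. Restrict the set in (2) to densities $p\ge1/2$ for which $p-1$ has Hölder norm of order $\beta$ at most $R$. This set has an $\varepsilon$-net of size $\exp O(\varepsilon^{-1/\beta})$ in the supremum norm [17, Theorem 2.7.1], and $\mathbf I(p,p')\le2\|p-p'\|_\infty^2$ on it. Its intersection with $\Lambda_0$ contains all signed perturbations of $1$ by $d$ disjoint smooth bumps with $\|\psi_j\|_2^2$ of order $d^{-2\beta-1}$. Lemma 2 gives $C_t\asymp t^{1/(2\beta+1)}$. The optimal second term is thus of order $(\log n)^{1/(2\beta+1)}$.

### 4.4. Discrete Distributions with Tied Alternatives

Without convexity, the capacity can be large even when $\Lambda$ is a single point. Let the support be finite. Let $\mathcal P_a$ be the union of compact convex sets $\mathcal P^1,\dots,\mathcal P^N$ of strictly positive probability vectors, each containing a law with mean above $z$. Condition B1 is immediate. Condition B2 follows by applying the argument of Proposition 3 to each piece.

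Let $\Lambda=\{p\}$. Let $q_i$ minimize $\mathbf I(p,\cdot)$ over the members of $\mathcal P^i$ with mean at least $z$. Then $K=\min_i\mathbf I(p,q_i)$. Let $\mathcal J$ be the set of minimizing indices. Let $(G_i)_{i\in\mathcal J}$ be a centred Gaussian vector with the covariance of $(\log(p/q_i)(Y))_{i\in\mathcal J}$ under $p$.

**PROPOSITION 5.** *In this model,*

$$\min_{\pi\in C_{\rm UP}}\ \varlimsup_{n\to\infty}\frac{K\,\mathbf E_p^\pi T_n(a)-\log n}{\sqrt{\log n/K}}=\mathbf E\max_{i\in\mathcal J}G_i.$$

*Proof.* Put $Z_i=\sum_{s\le t}\log(p/q_i)(Y_s)$. The optimality condition for $q_i$ gives $\mathbf E_q(p/q_i)\le1$ for $q\in\mathcal P^i\cap\mathcal Q(z)$. Hence $\min_iZ_i$ is an evidence function, and $C_t\le tK-\mathbf E_p\min_iZ_i$.

Conversely, let $v$ put mass $1/N$ on an approximation from $\mathcal Q(z)$ to each $q_i$. Passing to the limit in (2.1) gives $C_t\ge tK-\mathbf E_p\min_iZ_i-\log N$.

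By the central limit theorem and uniform integrability, $C_t/\sqrt t\to\mathbf E\max_{i\in\mathcal J}G_i$. Apply (3.4) with $g(t)=\sqrt t$. ∎

For an example, take the support $\{0,\frac12,1\}$ and $z=7/12$, with

$$p=\tfrac13(1,1,1),\qquad q_1=\tfrac16(1,3,2),\qquad q_2=\tfrac16(2,1,3).$$

Let $\mathcal P^i=\{p+s(q_i-p):0\le s\le3/2\}$. Then $K=\frac13\log\frac43$. The constant in Proposition 5 is $\sigma/\sqrt{2\pi}$, where $\sigma^2=\frac13\big(\log^22+\log^23+\log^2\frac32\big)$. No policy in $C_{\rm UP}$ avoids this term, even one designed for this particular $p$.

## REFERENCES

1. S. Agrawal, A. Ram, and A. Ramdas, On stopping times of power-one sequential tests: Tight lower and upper bounds, arXiv:2504.19952.
2. P. Auer, N. Cesa-Bianchi, and P. Fischer, Finite-time analysis of the multiarmed bandit problem, *Machine Learning* **47** (2002), 235–256.
3. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Adv. in Appl. Math.* **17** (1996), 122–142.
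4. W. Cowan, J. Honda, and M. N. Katehakis, Normal bandits of unknown means and variances, arXiv:1504.05823.
5. L. D. Davisson and A. Leon-Garcia, A source matching approach to finding minimax codes, *IEEE Trans. Inform. Theory* **26** (1980), 166–174.
6. V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, Multihypothesis sequential probability ratio tests II: Accurate asymptotic expansions for the expected sample size, *IEEE Trans. Inform. Theory* **46** (2000), 1366–1383.
7. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
8. A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz, KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints, *J. Mach. Learn. Res.* **23** (2022); arXiv:1805.05071.
9. A. Garivier, P. Ménard, and G. Stoltz, Explore first, exploit next: The true shape of regret in bandit problems, *Math. Oper. Res.* **44** (2019), 377–399.
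10. P. Grünwald, R. de Heide, and W. Koolen, Safe testing, *J. Roy. Statist. Soc. Ser. B* **86** (2024), 1091–1128.
11. D. Haussler, A general minimax result for relative entropy, *IEEE Trans. Inform. Theory* **43** (1997), 1276–1280.
12. J. Honda and A. Takemura, Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards, *J. Mach. Learn. Res.* **16** (2015), 3721–3756.
13. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
14. M. Pollak, Optimality and almost optimality of mixture stopping rules, *Ann. Statist.* **6** (1978), 910–916.
15. A. Ram and A. Ramdas, The optimal betting wealth growth rate, arXiv:2604.25280, 2026.
16. A. Ramdas, Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values, arXiv:2612.15875, 2026.
17. A. W. van der Vaart and J. A. Wellner, "Weak Convergence and Empirical Processes," Springer-Verlag, New York, 1996.
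18. A. Wagenmaker and D. J. Foster, Instance-optimality in interactive decision making: Toward a non-asymptotic theory, *in* "Proceedings of the 36th Conference on Learning Theory," 2023.
19. Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27** (1999), 1564–1599.
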